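# Kalman Observability of Transport Systems from Moving Point Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider constant-coefficient transport systems $q_t+A^\top q_x=0$ on the real line, where $A$ has real spectrum, only $B^\top q$ is measured, and $(A,B)$ satisfies the Kalman rank condition. Observation on the whole line controls a Kalman-adapted norm. We ask whether point sensors can control the same norm. If $A$ is diagonalizable and $\operatorname{rank}B<N$, they cannot when they have positive mean spacing and follow non-characteristic polygonal paths.

We prove that suitably curved paths succeed, for any number of speeds and any Jordan structure. Let $\prod_j(X-\lambda_j)^{d_j}$ be the minimal polynomial of $A$. A rigid lattice of sensors with spacing $L$, moving smoothly with velocity arbitrarily close to a given $v\notin\sigma(A)$, can observe the system exactly in any time $T>L\sum_jd_j/|\lambda_j-v|$. This threshold is sharp when $\operatorname{rank}B=1$. For nonzero speeds, slowly moving point sensors inside a bounded-gap set can also replace that set at any time above its geometric threshold. The proof combines finite differences of variable step with the restricted spectral gap in $\mathrm{SL}_2(\mathbb R)$.

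## 1. Introduction

A point sensor that records the full state of a diagonalizable transport system reads every characteristic that crosses it. The width of the sensor plays no role. When only part of the state is recorded, the sensor sees a superposition of several characteristic families, and these have to be separated. On an interval this can be done by differentiating the measurement in space. At a point that information is missing.

We study this difficulty for the system
$$
q_t+A^\top q_x=0\quad\text{in }(0,T)\times\mathbb R,\qquad q(T)=q_T, \tag{1.1}
$$
with measured quantity $B^\top q$. Throughout, $A\in\mathbb R^{N\times N}$ has real spectrum, $B\in\mathbb R^{N\times m}$, and
$$
\operatorname{rank}(B,AB,\dots,A^{N-1}B)=N. \tag{1.2}
$$
The minimal polynomial of $A$ is $\prod_{j=1}^p(X-\lambda_j)^{d_j}$, with distinct $\lambda_j$. We set $d=\sum_jd_j$ and $\lambda_*=\min_j|\lambda_j|$.

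Simpore [14] identified the norm, denoted here by $\|\cdot\|_{\mathcal Y^-}$, that $B^\top q$ controls on the whole line. For nonzero speeds and above a geometric time, the same norm is controlled from unions of intervals with bounded gaps and with lengths at least $\ell_{\mathcal O}>0$ [14, 15]. Neither the norm nor the time threshold depends on $\ell_{\mathcal O}$. This suggests the question of the present paper: *can the intervals be replaced by points without weakening the norm?*

### 1.1. Recurrence of the Kalman obstruction

Suppose that $A$ is diagonalizable and invertible, and that $0\ne z\in\ker B^\top$. The constant solution $q=z$ is invisible, which is the reason for the low-frequency weights in $\mathcal Y^-$. Write $z=\sum_jz_j$ with $A^\top z_j=\lambda_jz_j$, and consider
$$
q(t,x)=\sum_je^{i\omega(t-x/\lambda_j)}z_j .
$$
Given finitely many fixed sensors $x_n$, Dirichlet's theorem provides arbitrarily large $\omega$ for which all the phases $e^{-i\omega x_n/\lambda_j}$ are close to $1$. At the sensors, $q$ is then close to the invisible vector $e^{i\omega t}z$.

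The defect at frequency zero therefore returns at high frequencies, where the weights no longer compensate for it. Section 6 shows that it survives when the sensors follow non-characteristic polygonal paths. We shall remove it by using curved paths.

### 1.2. Curved trajectories and main contributions

A *comb* is a family of sensors at the positions $nL+\gamma(t)$, $n\in\mathbb Z$. For $v\notin\sigma(A)$, set
$$
T_{\rm comb}:=L\sum_{j=1}^p\frac{d_j}{|\lambda_j-v|}. \tag{1.3}
$$
We obtain four results.

- For every $T>T_{\rm comb}$, some smooth motion with velocity arbitrarily close to $v$ makes the comb observe (1.1) exactly in $\mathcal Y^-$. Duality gives exact controllability by point sources.
- If $0\notin\sigma(A)$, a bounded-gap observation set can be replaced by slowly moving point sensors inside it, for every time above its geometric threshold.
- If $\operatorname{rank}B=1$ and $T<T_{\rm comb}$, sensors of mean spacing $L$ with velocities close enough to $v$ fail, even if they move independently.
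- If $A$ is diagonalizable and $\operatorname{rank}B<N$, sensors of positive mean spacing on non-characteristic polygonal paths fail for every $T$.

Sharpness of $T_{\rm comb}$ is meant in the sense of the third item. We make no claim at $T=T_{\rm comb}$, nor about optimality when $\operatorname{rank}B\ge2$. The perturbation of the motion is small in $C^1$, but its acceleration may be large. The constants are not explicit.

The main difficulty appears with three or more speeds. With two simple speeds, a vanishing scalar measurement identifies one profile with a reparametrization of the other, so the problem concerns functions invariant under a family of interval maps. With more speeds, each measurement links all the profiles, and there is no such family.

We recover one by taking finite differences in the space of curves. This requires a large number of overlapping arcs. We then show that, after a uniform motion lasting about $T_{\rm comb}$, a single sensor can collect the information of all these arcs in an arbitrarily short additional time.

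### 1.3. Related work

The closest works are [14] and its sequel [15]. The sequel treats Jordan blocks and translating observation regions. Both papers observe on sets of positive measure.

For strings and networks observed at fixed points, small divisors lead to estimates in weaker norms that depend on Diophantine conditions; see [6], the generalized Ingham inequalities of [2], and the recent paper [1]. The time (1.3) is the analogue of the total travel time in a star-shaped network. Lemma 5.1 is a version of the d'Alembert elimination used by Dáger and Zuazua [6].

The idea of moving the point is due to earlier work on the scalar wave equation, notably by Khapalov [12] and Castro [5]. Haak and Hoang [8] move the boundary instead. For dispersive equations, observation along lines and curves is studied in [10] and [9]. We know of no corresponding exact estimate for a superposition of three or more nondispersive families.

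Our main external tool is the restricted spectral gap of Bourgain and Yehudayoff [3], in the form given by Boutonnet, Ioana and Salehi Golsefidy [4]. Elimination of unwanted families by composing their annihilators is used in [16, 14]. Its finite-difference form is classical in the proof of the Darmois–Skitovich theorem [11]. We also use a discrete inequality of Marchaud type [7] and a dimension count in the spirit of Landau [13].

### 1.4. Organization of the paper

Section 2 contains the positive results. Section 3 reduces them to a scalar estimate for one sensor. Section 4 recovers a profile from finitely many arcs, and Section 5 assembles the arcs into one trajectory. The two negative results are stated and proved in Section 6. Section 7 lists open questions.

## 2. Main results

### 2.1. The observation space

Let $\Pi_k$ be the orthogonal projector onto the orthogonal complement of $\operatorname{Ran}(B,\dots,A^{k-1}B)$ in $\operatorname{Ran}(B,\dots,A^kB)$. Let $\mathsf P_j$ be the spectral projector of $A^\top$ for $\lambda_j$. The space $\mathcal Y^-$ is the completion of the Schwartz class for the norm
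$$
\|f\|_{\mathcal Y^-}^2=\int_{|\xi|\le1}\sum_{k<N}|\xi|^{2k}|\Pi_k\widehat f|^2\,d\xi+\int_{|\xi|>1}\sum_j\sum_{k<d_j}|\xi|^{2k}\big|B^\top(A^\top-\lambda_j)^k\mathsf P_j\widehat f\big|^2d\xi. \tag{2.1}
$$
Up to equivalent norms, this is the space $\mathcal Y^-_{K,J}$ of [14], and it is $\mathcal Y_K^-$ when $A$ is diagonalizable. Its dual for the $L^2$ pairing is $\mathcal Y^+$. We allow complex data, since the estimates split into real and imaginary parts.

We use two known estimates. By [14, Proposition 6.5], for every $T>0$,
$$
\int_0^T\!\!\int_{\mathbb R}|B^\top q|^2\,dx\,dt\asymp\|q_T\|_{\mathcal Y^-}^2. \tag{2.2}
$$
Next, a set $\mathcal O=\bigcup_{n\in\mathbb Z}(a_n,b_n)$, with $b_n<a_{n+1}$, satisfies (BG) if
$$
\ell_{\mathcal O}:=\inf_n(b_n-a_n)>0,\qquad G_{\mathcal O}:=\sup_n(a_{n+1}-b_n)<\infty.
$$
If (BG) holds, $0\notin\sigma(A)$ and $T>T_{\rm geom}:=G_{\mathcal O}/\lambda_*$, then
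$$
\|q_T\|_{\mathcal Y^-}^2\le C\int_0^T\!\!\int_{\mathcal O}|B^\top q|^2\,dx\,dt. \tag{2.3}
$$
This is [14, Theorem 2.2] for diagonalizable $A$ and [15, Corollary 5.10] in general. We need it only for Theorem 2.2.

### 2.2. Observability from point sensors

An *array* is a countable family $(\gamma_n)$ of real Lipschitz functions on $[0,T]$. It is *observing* if there are $c,C>0$ such that, for all Schwartz data $q_T$,
$$
c\|q_T\|_{\mathcal Y^-}^2\le\sum_n\int_0^T|B^\top q(t,\gamma_n(t))|^2\,dt\le C\|q_T\|_{\mathcal Y^-}^2. \tag{2.4}
$$
The traces, and (2.4), then extend to $\mathcal Y^-$ by continuity.

**Theorem 2.1.** *Assume that $\sigma(A)\subset\mathbb R$ and that (1.2) holds. Let $L>0$, $v\in\mathbb R\setminus\sigma(A)$, $T>T_{\rm comb}$ and $\varepsilon>0$. There is $\gamma\in C^\infty([0,T])$, with $\gamma(0)=0$ and $|\gamma'-v|\le\varepsilon$, such that the comb $(nL+\gamma)_{n\in\mathbb Z}$ is observing. The function $\gamma$ depends on $(A,B)$ only through the minimal polynomial of $A$.*

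No arithmetic condition is imposed on the speeds, and a zero speed is allowed if $v\neq0$. The second theorem concerns sets that need not be periodic.

**Theorem 2.2.** *Assume that $\sigma(A)\subset\mathbb R\setminus\{0\}$, that (1.2) holds, and that $\mathcal O$ satisfies (BG). Let $T>T_{\rm geom}$ and $\varepsilon>0$. There are $L>0$, $Z\subset\mathbb Z$ and $\gamma\in C^\infty([0,T])$, with $|\gamma'|\le\varepsilon$, such that the array $(nL+\gamma)_{n\in Z}$ stays in $\mathcal O$ and is observing.*

### 2.3. Controllability consequences

Consider the system with moving point sources
$$
y_t+Ay_x=B\sum_nF_n(t)\,\delta_{x=\gamma_n(t)},\qquad y(0)=y_0. \tag{2.5}
$$
Its final state is defined by transposition:
$$
\langle y(T),q_T\rangle=\langle y_0,q(0)\rangle+\sum_n\int_0^TF_n(t)\cdot B^\top q(t,\gamma_n(t))\,dt.
$$
The free evolution $S(T)$ is an isomorphism of $\mathcal Y^+$ by [14, Lemma A.3].

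**Corollary 2.3.** *For the arrays of Theorems 2.1 and 2.2, and all $y_0,y_d\in\mathcal Y^+$, there are controls such that $y(T)=y_d$ and*
$$
\sum_n\|F_n\|_{L^2(0,T)}^2\le C\|y_d-S(T)y_0\|_{\mathcal Y^+}^2 .
$$

*Proof.* By (2.4), the trace map is bounded and bounded below on $\mathcal Y^-$. Its transpose is the map $(F_n)\mapsto y(T)-S(T)y_0$, which therefore has a bounded right inverse. ∎

### 2.4. An illustration with three speeds

The Euler-type example of [14] is
$$
A=\begin{pmatrix}2&1&0\\1&2&1\\0&0&2\end{pmatrix},\qquad B=(0,0,1)^\top,
$$
with speeds $1,2,3$. Intervals of length $\ell<L$ centered on $L\mathbb Z$ observe it for $T>L-\ell$. Fixed points on $L\mathbb Z$ never observe it. Points starting on $L\mathbb Z$ and moving arbitrarily slowly can observe it when
$$
T>L\left(1+\tfrac12+\tfrac13\right)=\tfrac{11}6L,
$$
and this number cannot be lowered. An interval needs the longest crossing time, whereas a slowly moving point needs the sum of the crossing times.

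## 3. Scalar waves and Bloch reduction

### 3.1. Waves and their traces

Put $\pi_j(t,x)=x-\lambda_jt$. A *wave* is a scalar function given with a decomposition
$$
u=\sum_{j=1}^pu_j,\qquad u_j(t,x)=\sum_{k<d_j}t^kg_{jk}(x-\lambda_jt),
$$
where the *profiles* $g_{jk}$ belong to $L^2_{\rm loc}(\mathbb R)$. We fix representatives of the profiles, so that algebraic identities hold pointwise. Solutions of (1.1) satisfy
$$
q(t,x)=\sum_j\sum_{k<d_j}\frac{(-t)^k}{k!}(A^\top-\lambda_j)^k\mathsf P_j\,\partial_x^kq(0,x-\lambda_jt).
$$
For Schwartz data, each component of $B^\top q$ is thus a wave with Schwartz profiles.

We record three elementary facts.

First, for $\mathbf e\in\mathbb R^2$, the translate $\tau_{\mathbf e}u=u(\cdot+\mathbf e)$ is a wave. Its profile of index $(j,k)$ is $g_{jk}(\cdot+\pi_j\mathbf e)$ plus a combination of translates of the $g_{jk'}$ with $k'>k$.

Second, suppose that $\gamma'$ takes values in a compact interval disjoint from $\sigma(A)$. Then each map $t\mapsto\gamma(t)-\lambda_jt$ is bi-Lipschitz. The trace $u(t,\gamma(t))$ is therefore defined almost everywhere, and its local $L^2$ norms are bounded by local $L^2$ norms of the profiles.

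Third, let $E_\xi$ be the $d$-dimensional kernel of $\prod_j(\partial_t+i\xi\lambda_j)^{d_j}$. For $\xi\ne0$ it has the basis $t^ke^{-i\xi\lambda_jt}$, $k<d_j$, and
$$
\int_0^T\Big|\sum_{j,k}c_{jk}t^ke^{-i\xi\lambda_jt}\Big|^2dt\asymp\sum_{j,k}|c_{jk}|^2\qquad\text{uniformly for }|\xi|\ge1. \tag{3.1}
$$
Indeed, the Gram matrix is continuous and positive definite. As $|\xi|\to\infty$, it tends to a block-diagonal matrix whose blocks are Gram matrices of monomials.

### 3.2. Reduction to one sensor

From here to the end of Section 5.3 we assume
$$
\lambda_j\ne0,\qquad\frac{\lambda_j}{\lambda_l}\notin\mathbb Q\ \ (j\ne l),\qquad T>T_0:=\sum_j\frac{d_j}{|\lambda_j|},\qquad0<\varepsilon<\lambda_*. \tag{H}
$$
A change of frame will reduce the general case to this one.

Let $\mathcal C=(0,T)\times(0,1)$. Denote by $\mathcal W_\theta\subset L^2(\mathcal C)$ the space of sums
$$
u=\sum_{\xi\in\theta+2\pi\mathbb Z}w_\xi(t)e^{i\xi x},\qquad w_\xi\in E_\xi,\qquad\sum_\xi\|w_\xi\|_{L^2(0,T)}^2<\infty .
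$$
For $|\theta|\le\pi$, estimate (3.1) gives a unique representation
$$
u=w(t)e^{i\theta x}+\sum_{j,k}t^kg_{jk}(x-\lambda_jt),\qquad w\in E_\theta,\quad g_{jk}(y)=e^{i\theta y}f_{jk}(y). \tag{3.2}
$$
Here $f_{jk}$ belongs to $L_0^2(\mathbb R/\mathbb Z)$, the space of periodic functions of mean zero. Formula (3.2) extends $u$ to $\mathbb R^2$, with $u(t,x+1)=e^{i\theta}u(t,x)$.

The Cauchy data of $w$ at $t=0$ and the functions $f_{jk}$ form an element $\mathbf f$ of the fixed space $\mathcal H=\mathbb C^d\oplus L_0^2(\mathbb R/\mathbb Z)^d$. Given $\gamma$ with $|\gamma'|\le\varepsilon$, define
$$
U_\theta\mathbf f=u|_{\mathcal C},\qquad(O_\theta\mathbf f)(t)=u(t,\gamma(t)),\quad 0<t<T.
$$
By (3.2), both operators are bounded and norm-continuous in $\theta\in[-\pi,\pi]$. Each $U_\theta$ is an isomorphism onto $\mathcal W_\theta$. By continuity, the $U_\theta$ are uniformly bounded below.

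**Proposition 3.1.** *Under (H), there is $\gamma\in C_c^\infty(0,T)$, with $|\gamma'|\le\varepsilon$, such that $O_\theta:\mathcal H\to L^2(0,T)$ is bounded below for every $\theta\in[-\pi,\pi]$.*

Sections 4 and 5 prove this proposition. We first derive its consequence on the line.

**Corollary 3.2.** *Let $\gamma$ be as in Proposition 3.1. For a wave $u$ with Schwartz profiles, put $f_n(t)=u(t,n+\gamma(t))$. Then*
$$
\sum_{n\in\mathbb Z}\|f_n\|_{L^2(0,T)}^2\asymp\|u\|_{L^2((0,T)\times\mathbb R)}^2. \tag{3.3}
$$
*Moreover, for each $\beta>0$ there is an integer $n_\beta$ such that, for all such $u$ and all $Z\subset\mathbb Z$,*
$$
\sum_{n\in Z}\int_0^T\!\!\int_n^{n+1}|u|^2\le C\sum_{\operatorname{dist}(n,Z)\le n_\beta}\|f_n\|_{L^2(0,T)}^2+\beta\|u\|_{L^2((0,T)\times\mathbb R)}^2. \tag{3.4}
$$

*Proof.* The Bloch transform $u^\theta=\sum_ne^{-in\theta}u(\cdot,\cdot+n)$ belongs to $\mathcal W_\theta$, and its trace is $f^\theta=\sum_ne^{-in\theta}f_n$. By continuity in $\theta$, we have $\|f^\theta\|\asymp\|u^\theta\|_{L^2(\mathcal C)}$ uniformly. Parseval's identity gives (3.3).

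The operator $\mathcal L_\theta=U_\theta(O_\theta^*O_\theta)^{-1}O_\theta^*$ is norm-continuous in $\theta$. It sends $f\in L^2(0,T)$ to the element of $\mathcal W_\theta$ whose trace is closest to $f$. Since $\mathcal W_\pi=\mathcal W_{-\pi}$, it is a continuous periodic function of $\theta$. Its Fejér means therefore converge uniformly in norm, and they are bounded by $C_1=\max_\theta\|\mathcal L_\theta\|$.

Let $\mathcal L'_\theta$ be the Fejér mean of degree $n_\beta$, and write
$$
u^\theta=\mathcal L'_\theta f^\theta+(\mathcal L_\theta-\mathcal L'_\theta)f^\theta .
$$
The coefficient of $e^{-in\theta}$ in the first term involves only the $f_{n'}$ with $|n'-n|\le n_\beta$. By Parseval's identity, the left side of (3.4) is at most
$$
2C_1^2\sum_{\operatorname{dist}(n,Z)\le n_\beta}\|f_n\|^2+2\max_\theta\|\mathcal L_\theta-\mathcal L'_\theta\|^2\sum_n\|f_n\|^2 .
$$
Use (3.3) and take $n_\beta$ large. ∎

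## 4. High-frequency recovery from finitely many arcs

Write $I_r=(-r,r)$. For a sequence $g=(g^\nu)$ and an interval $I$, put
$$
\mathcal N(g;I)=\limsup_{\nu\to\infty}\|g^\nu\|_{L^2(I)} .
$$
Fix a real function $\zeta\in C_c^\infty(I_4)$ equal to $1$ on $I_3$.

### 4.1. The restricted spectral gap

The group $\mathrm{SL}_2(\mathbb R)$ acts on $\mathbb R\cup\{\infty\}$ by Möbius maps. The following statement is [4, Corollary C] for this action. That corollary generalizes a theorem of [3].

**Theorem 4.1** ([3, 4]). *For every neighborhood $\mathcal U$ of the identity in $\mathrm{SL}_2(\mathbb R)$, there are a finitely supported probability measure $\mu$ on $\mathcal U$ and a finite-dimensional space $V\subset L^2(I_2)$ such that*
$$
\Big\|\sum_\varphi\mu(\varphi)\,|\varphi'|^{1/2}f\circ\varphi\Big\|_{L^2(\mathbb R)}\le\tfrac12\|f\|_{L^2}
$$
*for every $f\in L^2(I_2)$ orthogonal to $V$ and extended by zero.*

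**Lemma 4.2.** *Let $0<\eta\le1/2$. There is a finite set $\Psi\subset C_c^\infty(I_4)$ of real functions with $|\psi|,|\psi'|\le\eta$ such that every weakly null sequence $g$ in $L^2(I_4)$ satisfies*
$$
\mathcal N(g;I_1)\le2\max_{\psi\in\Psi}\mathcal N\big(g\circ(\mathrm{id}+\psi)-g;I_3\big)+6\eta\,\mathcal N(g;I_4).
$$

*Proof.* Choose $\mathcal U$ so small that $\psi_\varphi=\zeta\cdot(\varphi-\mathrm{id})$ is smooth and satisfies the stated bounds for all $\varphi\in\mathcal U$. Let $\Psi=\{\psi_\varphi:\varphi\in\operatorname{supp}\mu\}$.

Let $\chi:\mathbb R\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $I_1$ and zero outside $I_2$. The sequence $f=\chi g$ is weakly null, so its projection on $V$ tends to zero. Theorem 4.1 gives
$$
\tfrac12\mathcal N(g;I_1)\le\tfrac12\mathcal N(f;\mathbb R)\le\max_{\varphi\in\operatorname{supp}\mu}\mathcal N\big(|\varphi'|^{1/2}f\circ\varphi-f;\mathbb R\big).
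$$
Since $\varphi(I_3)\supset I_2$, the last function vanishes outside $I_3$. On $I_3$ we have $\varphi=\mathrm{id}+\psi_\varphi$, and the function equals
$$
\chi\cdot(g\circ\varphi-g)+\big(|\varphi'|^{1/2}\chi\circ\varphi-\chi\big)\,g\circ\varphi .
$$
The coefficient of $g\circ\varphi$ in the second term is at most $2\eta$ in modulus. Finally, $\|g\circ\varphi\|_{L^2(I_3)}\le\sqrt2\|g\|_{L^2(I_4)}$. ∎

### 4.2. Separation by differences of variable step

Put $a=4/\lambda_*$.

**Proposition 4.3.** *Let $p\ge2$ and $\kappa>0$. There is a finite set $\mathcal F\subset C_c^\infty(I_a)$ of real functions $\Gamma$, with $|\Gamma'|\le\varepsilon$, that has the following property. Let $u^\nu$ be waves such that*
$$
u^\nu(t,\Gamma(t))\to0\ \text{ in }L^2(I_a)\qquad\text{for every }\Gamma\in\mathcal F .
$$
*Let $(j,k)$ be such that $g^\nu_{jk'}=0$ for $k'>k$ and $g_{jk}^\nu\rightharpoonup0$ in $L^2(I_4)$. Then*
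$$
\mathcal N(g_{jk};I_1)\le\kappa\,\mathcal N(g_{jk};I_4).
$$

*Proof.* It suffices to construct a family for each $j$ and take the union. Fix $j$, put $r=d-d_j\ge1$, and write $g=g_{jk}$ and $\Delta_hg=g(\cdot+h)-g$.

**Step 1: Isolation of one profile.** Define
$$
\mathbf b_0=\Big(-\frac1{\lambda_j},0\Big),\qquad\mathbf b_j=(1,\lambda_j),\qquad\mathbf b_l=\frac{(1,\lambda_l)}{\lambda_l-\lambda_j}\quad(1\le l\le p,\ l\ne j).
$$
Then $\pi_j\mathbf b_0=1$, and $\pi_j\mathbf b_l=1$ for $l\ne j$. On each line of direction $\mathbf b_l$, the function $u_l$ is a polynomial of degree less than $d_l$. Also,
$$
(\tau_{\rho\mathbf b_j}-1)^ku_j=k!\,\rho^k\,g\circ\pi_j .
$$
Hence, for all real $y,h,\rho$,
$$
\Big((\tau_{\rho\mathbf b_j}-1)^k\prod_{l\ne j}(\tau_{h\mathbf b_l}-1)^{d_l}u\Big)(y\mathbf b_0)=k!\,\rho^k\,\Delta_h^rg(y). \tag{4.1}
$$
The identity is pointwise, so $y$, $h$ and $\rho$ may depend on a parameter.

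**Step 2: Reduction to first differences.** Let $Q_0,\dots,Q_{r-1}$ be the Lagrange polynomials for the nodes $0,\dots,r-1$. For an integer $n\ge1$, set $\alpha_c=Q_c(1/n)-Q_c(0)$. Then $\sum_c|\alpha_c|\le C_r/n$, and
$$
P(1)-P(0)=\sum_c\alpha_cP(cn)\qquad\text{whenever }\deg P<r.
$$
Applying this to falling factorials shows that $X-1-\sum_c\alpha_cX^{cn}$ vanishes to order at least $r$ at $X=1$. Thus, for some numbers $\beta_\ell$,
$$
X-1=\sum_{c=0}^{r-1}\alpha_cX^{cn}+(X-1)^r\sum_{\ell=0}^{rn}\beta_\ell X^\ell. \tag{4.2}
$$
Fix $n$ such that $3C_r/n\le\kappa/2$.

**Step 3: Choice of the arcs.** Let $\eta$ satisfy $rn\eta\le1/2$ and $6\eta\le\kappa/2$, and take $\Psi$ from Lemma 4.2. Consider the finitely many curves
$$
s\longmapsto s\mathbf b_0+\psi(s)\Big(\ell\mathbf b_0+\sum_{l\ne j}k_l\mathbf b_l\Big)+k_j\eta\zeta(s)\mathbf b_j, \tag{4.3}
$$
where $\psi\in\Psi$, $0\le\ell\le rn$, and $0\le k_l\le d_l$ for $1\le l\le p$.

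Each curve agrees with $s\mapsto s\mathbf b_0$ outside a compact subset of $I_4$. Its $C^1$ distance from that map is $O(n\eta)$, with a constant independent of $\Psi$. For small $\eta$, each curve is therefore the graph $x=\Gamma(t)$ of a function $\Gamma\in C_c^\infty(I_a)$ with $|\Gamma'|\le\varepsilon$, and $s\mapsto t$ is a diffeomorphism. Fix such an $\eta$, and let $\mathcal F$ consist of these functions.

**Step 4: The estimate.** In (4.1), take $y=s+\ell\psi(s)$, $h=\psi(s)$ and $\rho=\eta\zeta(s)$. The left side becomes a combination, with constant coefficients, of traces on the curves (4.3). Since $\rho=\eta$ on $I_3$,
$$
(\Delta^r_{\psi(s)}g^\nu)(s+\ell\psi(s))\to0\quad\text{in }L^2(I_3),\qquad0\le\ell\le rn.
$$
Now replace each monomial $X^\ell$ in (4.2) by $g^\nu(s+\ell\psi(s))$. The last term then tends to zero in $L^2(I_3)$. Each map $s\mapsto s+cn\psi(s)$, $0\le c<r$, sends $I_3$ into $I_4$ and has derivative at least $1/2$. It follows that
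$$
\mathcal N\big(g\circ(\mathrm{id}+\psi)-g;I_3\big)\le\frac{\sqrt2\,C_r}n\,\mathcal N(g;I_4).
$$
Lemma 4.2 gives the conclusion, because $3C_r/n+6\eta\le\kappa$. ∎

## 5. Observation along a single trajectory

Proposition 4.3 leaves two problems. Its arcs occupy the same time interval, and its error term lives on a larger interval than the one being estimated. An initial period of rest solves both.

### 5.1. Information collected at rest

Set
$$
T_j=\frac1{|\lambda_j|},\qquad\mathbf e_j=T_j(1,\lambda_j),\qquad S_j=\tau_{\mathbf e_j},\qquad R_j=\prod_{l\ne j}(1-S_l)^{d_l}.
$$
For $j\ne l$, let $\Lambda_{jl}=\mathbb Z\mathbf e_j+\mathbb Z\mathbf e_l\subset\mathbb R\times\mathbb Z$. By (H), the time components of $\Lambda_{jl}$ are dense in $\mathbb R$. The number $\pi_j\mathbf e_l=\pm(1-\lambda_j/\lambda_l)$ is irrational, so $\pi_j\Lambda_{jl}+\mathbb Z$ is also dense.

Fix $\theta\in[-\pi,\pi]$. A wave is *$\theta$-periodic* if its profiles satisfy $g(y+1)=e^{i\theta}g(y)$. For such a wave, put $[u]=\sum_{j,k}\|g_{jk}\|_{L^2(0,1)}$. Every translation is bounded for this norm.

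**Lemma 5.1.** *If $u\in\mathcal W_\theta$, then $R_ju$ is a $\theta$-periodic wave with the single speed $\lambda_j$, and*
$$
[R_ju]\le C\|u(\cdot,0)\|_{L^2(0,T_0)} .
$$

*Proof.* The factor $(1-S_l)^{d_l}$ annihilates the component of speed $\lambda_l$. If $\theta\ne0$, the first term in (3.2) is itself a $\theta$-periodic wave. If $\theta=0$, that term is a polynomial in $t$ of degree less than $d$, and $R_j$ maps it to one of degree less than $d_j$. In both cases,
$$
R_ju=\sum_{k<d_j}t^kh_k(x-\lambda_jt),\qquad h_k(y+1)=e^{i\theta}h_k(y).
$$

For $0<t<d_jT_j$, the value $R_ju(t,0)$ is a combination of values of $u$ at integer positions and at times in $(0,T_0)$. Since $|u(t,n)|=|u(t,0)|$,
$$
\|R_ju(\cdot,0)\|_{L^2(0,d_jT_j)}\le C\|u(\cdot,0)\|_{L^2(0,T_0)}.
$$
For $0<s<T_j$ and $0\le\ell<d_j$, evaluation at $(s,0)+\ell\mathbf e_j$ gives
$$
\Big|\sum_k(s+\ell T_j)^kh_k(-\lambda_js)\Big|=|R_ju(s+\ell T_j,0)|.
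$$
This Vandermonde system has an inverse that is bounded uniformly in $s$. The point $-\lambda_js$ runs through an interval of length one, so integration in $s$ proves the lemma. ∎

Below, $cI$ denotes the interval with the same center as $I$ and $c$ times its length.

**Lemma 5.2.** *Let $p\ge2$. Let $u^\nu$ be waves of the form (3.2) with $w=0$, such that $[u^\nu]$ is bounded and $u^\nu(\cdot,0)\to0$ in $L^2(0,T_0)$.*

1. *For every choice of $\mathbf e_{jl}\in\Lambda_{jl}$, $j<l$,*
$$
\Big[\prod_{j<l}(1-\tau_{\mathbf e_{jl}})^du^\nu\Big]\to0.
$$
2. *If $g^\nu_{jk'}=0$ for $k'>k$, then every bounded interval $I$ satisfies*
$$
\mathcal N(g_{jk};4I)\le D\,\mathcal N(g_{jk};I),
$$
*where $D$ depends only on $d$.*

*Proof.* Put $\mathbf e_{lj}=\mathbf e_{jl}$. Among Laurent polynomials in $S_j$ and $S_l$, the element $1-\tau_{\mathbf e_{jl}}$ belongs to the ideal generated by $1-S_j$ and $1-S_l$. Since $d\ge d_j+d_l$, its $d$-th power belongs to the ideal generated by $(1-S_j)^{d_j}$ and $(1-S_l)^{d_l}$. The first generator annihilates $u_j^\nu$.

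Hence $\prod_{l\ne j}(1-\tau_{\mathbf e_{jl}})^du_j^\nu$ is a fixed finite combination of translates of $R_ju_j^\nu=R_ju^\nu$. By Lemma 5.1,
$$
\Big[\prod_{l\ne j}(1-\tau_{\mathbf e_{jl}})^du_j^\nu\Big]\to0. \tag{5.1}
$$
Applying the remaining factors and summing over $j$ proves (1).

For (2), write $g=g_{jk}$. The profile of order $k$ in (5.1) gives
$$
\prod_{l\ne j}\Delta^d_{\pi_j\mathbf e_{jl}}g^\nu\to0\quad\text{in }L^2_{\rm loc}.
$$
Expand the product and use that $|g^\nu|$ has period one. For all $h_l\in\pi_j\Lambda_{jl}+\mathbb Z$ and every bounded interval $J$, we obtain
$$
\mathcal N(g;J)\le2^{d^2}\max\,\mathcal N\Big(g;J+\sum_{l\ne j}k_lh_l\Big),
$$
where the maximum is over nonzero families $(k_l)$ with $0\le k_l\le d$.

Let $I=(y,y+\ell)$, $c=1/(2d^2)$ and $J=(y-c\ell,y)$. By density, we can take every $h_l$ in $(c\ell,2c\ell)$. All the translated intervals then lie in $I$, so $\mathcal N(g;J)\le2^{d^2}\mathcal N(g;I)$. Negative steps give the same bound to the right of $I$. Therefore
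$$
\mathcal N\big(g;(1+d^{-2})I\big)\le\big(1+2^{d^2+1}\big)\,\mathcal N(g;I).
$$
Iterating $3d^2$ times proves (2). ∎

### 5.2. Construction of the trajectory

Let $p\ge2$. Take $\mathcal F$ from Proposition 4.3 with $\kappa=1/(2D)$. Enlarge it, if necessary, so that it contains a nonzero function.

For each $\Gamma\in\mathcal F$ and each pair $j<l$, choose $\mathbf e^\Gamma_{jl}\in\Lambda_{jl}$ with positive time component. Make these choices one after another. Require the first time component to be less than $(T-T_0)/(3d)$, and each later one to be less than $1/(3d)$ times its predecessor. Combinations of these numbers with coefficients in $\{0,\dots,d\}$ are then pairwise distinct and smaller than $T-T_0$.

Expand
$$
\mathcal D_\Gamma:=\prod_{j<l}(1-\tau_{\mathbf e^\Gamma_{jl}})^d=1-\sum_{\mathbf w\in W_\Gamma}c_{\mathbf w}\tau_{\mathbf w},\qquad\mathbf w=(t_{\mathbf w},n_{\mathbf w})\in(0,T-T_0)\times\mathbb Z. \tag{5.2}
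$$
The times $t_{\mathbf w}$ are all distinct, also for different $\Gamma$. Choose $\delta>0$ so small that the intervals $T_0+t_{\mathbf w}+[-a\delta,a\delta]$ are pairwise disjoint and contained in $(T_0,T)$. Define
$$
\gamma(t)=\sum_{\Gamma\in\mathcal F}\sum_{\mathbf w\in W_\Gamma}\delta\,\Gamma\Big(\frac{t-T_0-t_{\mathbf w}}\delta\Big). \tag{5.3}
$$
Then $\gamma\in C_c^\infty(T_0,T)$, $\gamma\not\equiv0$ and $|\gamma'|\le\varepsilon$. The construction does not involve $\theta$.

### 5.3. Proof of Proposition 3.1

If $p=1$, then $R_1=1$, and Lemma 5.1 proves the proposition with $\gamma=0$. Let $p\ge2$, take $\gamma$ from (5.3), and fix $\theta$.

**Step 1: Injectivity.** Suppose that $u\in\mathcal W_\theta$ has zero trace. Since $\gamma=0$ on $(0,T_0)$, Lemma 5.1 gives $R_ju=0$ for every $j$.

For $\xi\in\theta+2\pi\mathbb Z$ with $\xi\ne\theta$, the corresponding mode of $u$ is $\sum_jP_{j,\xi}(t)e^{i\xi(x-\lambda_jt)}$, with $\deg P_{j,\xi}<d_j$. The operator $R_j$ annihilates the terms of index $l\ne j$. It multiplies the leading coefficient of $P_{j,\xi}$ by
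$$
\prod_{l\ne j}\big(1-e^{i\xi\pi_j\mathbf e_l}\big)^{d_l}.
$$
As $\pi_j\mathbf e_l$ is irrational, each factor vanishes for at most one $\xi\in\theta+2\pi\mathbb Z$. Thus $u$ has finitely many modes, and it is an entire function of $(t,x)$.

If $u\ne0$, write $u=x^n\widetilde u$, where $\widetilde u$ is entire and $\widetilde u(\cdot,0)\not\equiv0$. The function $\gamma$ vanishes to infinite order at $t_*=\inf\{t:\gamma(t)\ne0\}$. Choose $t_\nu\downarrow t_*$ with $\gamma(t_\nu)\ne0$. Then $\widetilde u(t_\nu,\gamma(t_\nu))=0$, so
$$
|\widetilde u(t_\nu,0)|\le C|\gamma(t_\nu)|=O(|t_\nu-t_*|^M)\qquad\text{for every }M.
$$
This is impossible for a nonzero analytic function. Hence $O_\theta$ is injective.

**Step 2: An almost invisible sequence.** Suppose that $\|\mathbf f^\nu\|_{\mathcal H}=1$ and $O_\theta\mathbf f^\nu\to0$. By Step 1, $\mathbf f^\nu\rightharpoonup0$. In particular, its component in $\mathbb C^d$ tends to zero.

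Replace that component by zero, and do the same with every profile sequence that tends to zero in $L^2(0,1)$. We obtain waves $u^\nu$ whose profiles are weakly null and whose traces on $\gamma$ still tend to zero. At least one profile sequence remains. Choose such a sequence $g=g_{jk}$ with $k$ maximal. Lemma 5.2 applies to $u^\nu$.

**Step 3: Transfer to overlapping arcs.** For $\Gamma\in\mathcal F$ and $t\in I_a$, formulas (5.2) and (5.3) give
$$
\begin{aligned}
u^\nu(T_0+\delta t,\delta\Gamma(t))={}&\sum_{\mathbf w\in W_\Gamma}c_{\mathbf w}e^{in_{\mathbf w}\theta}\,u^\nu\big(T_0+t_{\mathbf w}+\delta t,\gamma(T_0+t_{\mathbf w}+\delta t)\big)\\
&+(\mathcal D_\Gamma u^\nu)(T_0+\delta t,\delta\Gamma(t)).
\end{aligned}
$$
The sum consists of actual measurements, so it tends to zero in $L^2(I_a)$. The last term tends to zero by Lemma 5.2(1).

The waves $u^\nu(T_0+\delta t,\delta x)$ therefore satisfy the hypotheses of Proposition 4.3. Their profile of index $(j,k)$ is $\delta^kg^\nu(-\lambda_jT_0+\delta y)$, and their higher profiles of speed $\lambda_j$ vanish.

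**Step 4: Absorption.** Let $I=-\lambda_jT_0+(-\delta,\delta)$. Proposition 4.3 and Lemma 5.2(2) give
$$
\mathcal N(g;I)\le\kappa\,\mathcal N(g;4I)\le\kappa D\,\mathcal N(g;I)=\tfrac12\,\mathcal N(g;I).
$$
Here it matters that $D$ is independent of $\delta$. Thus $\mathcal N(g;I)=0$, and Lemma 5.2(2) yields $\mathcal N(g;4^nI)=0$ for all $n$. So $g^\nu\to0$ in $L^2(0,1)$, contrary to the choice of $g$. ∎

**Remark 5.3.** Some form of expansion is unavoidable here. Take $\theta=0$ and $u=g(x-\lambda_1t)-g(x-\lambda_2t)$, where $g=\mathbf 1_E-|E|$ and $E\subset\mathbb R/\mathbb Z$ is measurable. Proposition 3.1 gives
$$
\big|\{t:\mathbf 1_E(\gamma(t)-\lambda_1t)\ne\mathbf 1_E(\gamma(t)-\lambda_2t)\}\big|\ge c\,|E|(1-|E|).
$$
The monotone map $\gamma(t)-\lambda_1t\mapsto\gamma(t)-\lambda_2t$ thus has an expansion property of the kind constructed in [3].

### 5.4. Return to the system

*Proof of Theorem 2.1.* For $j\ne l$, the map $v'\mapsto(\lambda_j-v')/(\lambda_l-v')$ is injective. We can therefore choose $v'\notin\sigma(A)$ such that all these ratios are irrational,
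$$
|v'-v|\le\frac\varepsilon2,\qquad\text{and}\qquad T>L\sum_j\frac{d_j}{|\lambda_j-v'|}.
$$
If $u$ is a wave, then
$$
\widetilde u(t,x)=u\big(Lt,L(x+v't)\big) \tag{5.4}
$$
is a wave with speeds $\lambda_j-v'$. Proposition 3.1, for these speeds and the time $T/L$, provides $\gamma_0$ with $|\gamma_0'|\le\varepsilon/2$. Put $\gamma(t)=v't+L\gamma_0(t/L)$. Applying (3.3) to each component of $B^\top q$, and then (2.2), gives (2.4). ∎

*Proof of Theorem 2.2.* Choose $0<\delta<\ell_{\mathcal O}/2$ with $T>(G_{\mathcal O}+2\delta)/\lambda_*$, and put $\mathcal O_\delta=\bigcup_n(a_n+\delta,b_n-\delta)$. By (2.2) and (2.3), the function $u=B^\top q$ satisfies
$$
\|u\|_{L^2((0,T)\times\mathbb R)}^2\le C_0\int_0^T\!\!\int_{\mathcal O_\delta}|u|^2. \tag{5.5}
$$

We may assume that $\varepsilon T\le\delta/4$ and $\varepsilon<\lambda_*/2$. Choose $|v'|\le\varepsilon/2$ with irrational ratios as above, and fix $T_*>\sum_jd_j/|\lambda_j-v'|$. Take $\gamma_0\in C_c^\infty(0,T_*)$ from Proposition 3.1, with $|\gamma_0'|\le\varepsilon/2$, and extend it with period $T_*$.

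Let $\beta=1/(2C_0)$. Put $L=T/(MT_*)$, where the integer $M$ is so large that $(n_\beta+1)L\le\delta/4$. Define $\gamma(t)=v't+L\gamma_0(t/L)$ and
$$
Z_0=\{n:\operatorname{dist}(nL,\mathcal O_\delta)\le L+\delta/4\},\qquad Z=\{n:\operatorname{dist}(n,Z_0)\le n_\beta\}.
$$
For $n\in Z$, the point $nL+\gamma(t)$ stays within $3\delta/4$ of $\mathcal O_\delta$, so it lies in $\mathcal O$. At every time, the cells $v't+[nL,(n+1)L)$ with $n\in Z_0$ cover $\mathcal O_\delta$.

Make the change of variables (5.4), and apply (3.4) componentwise with the set $Z_0$ on each of the $M$ time intervals of length $T_*$. Summing gives
$$
\int_0^T\!\!\int_{\mathcal O_\delta}|u|^2\le CL\sum_{n\in Z}\int_0^T|u(t,nL+\gamma(t))|^2dt+\beta\|u\|_{L^2((0,T)\times\mathbb R)}^2 .
$$
Insert this in (5.5) and absorb the last term. Together with (2.2), this proves the lower bound in (2.4). The upper bound follows from (3.3) on the same time intervals. ∎

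## 6. Sharpness: polygonal paths and short times

An array $(\gamma_n)_{n\in\mathbb Z}$ has *mean spacing* $L>0$ if $\sup_{n,t}|\gamma_n(t)-nL|<\infty$. Its sensors may move independently.

**Theorem 6.1.** *Assume that $\sigma(A)\subset\mathbb R$ and that (1.2) holds. Let $T>0$, and let $(\gamma_n)$ have mean spacing $L$.*

1. ***Failure on polygonal paths.*** *Suppose that $\ker B^\top$ contains a nonzero sum of eigenvectors of $A^\top$. For diagonalizable $A$, this means $\operatorname{rank}B<N$. If every $\gamma_n$ consists of finitely many segments with slopes outside $\sigma(A)$, then the lower bound in (2.4) fails.*

2. ***Minimal time.*** *Suppose that $\operatorname{rank}B=1$ and that $|\gamma_n'-v|\le\varepsilon<\operatorname{dist}(v,\sigma(A))$ for all $n$. If the lower bound in (2.4) holds, then*
$$
T\ge L\sum_{j=1}^p\frac{d_j}{|\lambda_j-v|+\varepsilon}.
$$

*Proof of (1).* Let $0\ne\sum_jz_j\in\ker B^\top$, with $A^\top z_j=\lambda_jz_j$. The vectors $c_j=B^\top z_j$ have sum zero. By (1.2), they are not all zero.

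Fix $\chi\in C_c^\infty(-1,1)$ with $\|\chi\|_{L^2}=1$, and let $R\ge1$. We use the solutions
$$
q=\sum_jz_j\,\chi\Big(\frac{x-\lambda_jt}R\Big)G(x-\lambda_jt),\qquad G(y)=|\Phi|^{-1/2}\sum_{\omega\in\Phi}e^{i\Omega\omega y},
$$
where the finite set $\Phi\subset\mathbb R\setminus\{0\}$ is chosen below. By (2.1) and the Riemann–Lebesgue lemma,
$$
\liminf_{\Omega\to\infty}\|q_T\|_{\mathcal Y^-}^2\ge R\sum_j|c_j|^2. \tag{6.1}
$$

Only $O(R)$ sensors meet the supports of the cutoffs. Their paths consist of finitely many segments $x=x_0+vt$, $t\in J$. The corresponding numbers $\alpha=v-\lambda_j$ are nonzero, and they generate a finitely generated abelian group under multiplication. Take for $\Phi$ a Følner set of this group such that
$$
|\alpha\Phi\,\triangle\,\Phi|\le R^{-2}|\Phi|\qquad\text{for all these }\alpha.
$$
By Dirichlet's theorem, there is a sequence $\Omega\to\infty$ along which $e^{i\Omega\omega x_0}\to1$ for all $\omega\in\Phi$ and all the intercepts $x_0$. Distinct exponentials become orthogonal on each $J$, so along this sequence
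$$
\int_J|G(t)|^2dt\to|J|,\qquad\int_J|G(x_0+\alpha t)-G(t)|^2dt\to|J|\,\frac{|\alpha\Phi\,\triangle\,\Phi|}{|\Phi|}\le\frac{|J|}{R^2}.
$$

On one segment, put $y_j(t)=x_0+(v-\lambda_j)t$ and $\chi_j=\chi(y_j/R)$. Since $\sum_jc_j=0$,
$$
B^\top q=\sum_jc_j\chi_j\big(G(y_j)-G(t)\big)+G(t)\sum_jc_j(\chi_j-\chi_1).
$$
We have $|\chi_j-\chi_1|\le C/R$, with $C$ independent of the segment. The upper limit of the energy observed on the segment is therefore at most $C|J|R^{-2}$. Summing over all segments gives $O(R^{-1})$. For large $R$, this and (6.1) contradict the lower bound in (2.4). ∎

*Proof of (2).* We may take $B$ to be a single column. Then (1.2) implies $d=N$. Write $\mu_j=|\lambda_j-v|+\varepsilon$ and $\operatorname{Obs}(u)=\sum_n\int_0^T|u(t,\gamma_n(t))|^2dt$.

**Step 1: An estimate for compactly supported profiles.** For $\xi\ne0$, the map $z\mapsto B^\top e^{-it\xi A^\top}z$ from $\mathbb C^N$ to $E_\xi$ is injective by (1.2). It is therefore bijective, and its inverse depends smoothly on $\xi$. Every wave with $\widehat g_{jk}\in C_c^\infty(\mathbb R\setminus\{0\})$ thus equals $B^\top q$ for a Schwartz datum. By (2.4), (2.2) and (3.1),
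$$
\sum_{j,k}\int_{|\xi|\ge1}|\widehat g_{jk}|^2\le C\operatorname{Obs}(u).
$$
The maps $t\mapsto\gamma_n(t)-\lambda_jt$ are uniformly bi-Lipschitz, and their ranges have bounded overlap. Hence $\operatorname{Obs}(u)\le C\sum\|g_{jk}\|_{L^2}^2$, and the estimate extends to all $L^2$ profiles.

On $L^2(0,R)$, the map $g\mapsto\widehat g|_{[-1,1]}$ is compact. By analyticity, it preserves the norm of no nonzero function, so its norm is less than one. For profiles supported in $[0,R]$, we conclude that
$$
\sum_{j,k}\|g_{jk}\|_{L^2}^2\le C_R\operatorname{Obs}(u). \tag{6.2}
$$
Such waves are seen by a fixed set of $n_R\le R/L+C$ sensors.

**Step 2: A space of test profiles.** Consider the lists of profiles with one nonzero entry, of the form
$$
g_{jk}(y)=R^{-1/2}\mathbf 1_{[0,R]}(y)e^{i\xi y},\qquad\xi\in\tfrac{2\pi}R\mathbb Z,\quad|\xi|\le\Omega/\mu_j.
$$
They form an orthonormal basis of a space $H_\Omega$, with
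$$
\dim H_\Omega=\frac{\Omega R}\pi\sum_j\frac{d_j}{\mu_j}+O(1).
$$
The trace of a basis element on a sensor has the form $b(t)e^{i\xi\phi(t)}$. Here $b$ is bounded, $\phi$ is Lipschitz, and $|\xi\phi'|\le\Omega$. The pair $(b,\phi)$ belongs to a finite list independent of $\Omega$.

**Step 3: Approximation of the traces.** Let $\beta,\eta>0$. We claim that, for arbitrarily large $\Omega$, all these traces lie within distance $\eta$ of a space $V_\Omega\subset L^2(0,T)$ with
$$
\dim V_\Omega\le(1+2\beta)\Omega T/\pi.
$$

Fix an integer $n_0\ge1/\beta$. Divide $(0,T)$ into $M$ equal intervals, and take $\Omega=2\pi n_0M/T$. Let $V_\Omega$ consist of the functions that, on each interval, are trigonometric polynomials of period $T/M$ and degree at most $(1+\beta)n_0$. This space satisfies the dimension bound.

Let $b_M$ be the piecewise average of $b$, and let $\phi_M$ be the piecewise affine interpolant of $\phi$. As $M\to\infty$, we have $\|b-b_M\|_{L^2}\to0$ and
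$$
|\xi|\,\|\phi-\phi_M\|_{L^2}\le\frac{2\pi n_0}{\mu_j}\,\|\phi'-\phi_M'\|_{L^2}\to0 .
$$
It remains to approximate $b_Me^{i\xi\phi_M}$. On each interval, rescaled to $(0,1)$, this function is a bounded multiple of $e^{2\pi i\alpha s}$ with $|\alpha|\le n_0$. Its Fourier coefficient of index $\ell$ is $O(|\ell-\alpha|^{-1})$. Its distance from $V_\Omega$ is therefore $O((\beta n_0)^{-1/2})$. Choosing first $n_0$ and then $M$ large proves the claim.

**Step 4: Dimension count.** Suppose that $R\sum_jd_j/\mu_j>(1+2\beta)Tn_R$. Let $H'\subset H_\Omega$ consist of the lists whose traces are all orthogonal to $V_\Omega$. For large $\Omega$,
$$
\dim H'\ge\dim H_\Omega-n_R\dim V_\Omega\ge c\dim H_\Omega,
$$
where $c>0$ does not depend on $\eta$.

Let $O'$ be the trace map on $H_\Omega$, followed by projection onto $V_\Omega^\perp$ on each sensor. Using (6.2) on $H'$ and Step 3 on the basis of $H_\Omega$, we bound its Hilbert–Schmidt norm from both sides:
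$$
C_R^{-1}\dim H'\le\|O'\|_{\rm HS}^2\le n_R\,\eta^2\dim H_\Omega .
$$
This is impossible for small $\eta$. Hence $R\sum_jd_j/\mu_j\le(1+2\beta)T(R/L+C)$. Divide by $R$, and let $R\to\infty$ and then $\beta\to0$. ∎

## 7. Conclusion and perspectives

Under the Kalman rank condition, a transport system with real spectrum can be observed from moving points in the same norm as from the whole line. For a scalar measurement and nearly uniform motion, the threshold time is the sum of the crossing times, counted with multiplicity.

Three questions remain open.

1. What is the minimal time when $\operatorname{rank}B\ge2$? For diagonalizable $A$ and full observation, the longest crossing time suffices. The answer must therefore depend on how $B^\top$ acts on the eigenspaces.
2. Can the perturbation be small in $C^2$ for every pair $(A,B)$? The rescaling in (5.3) does not give this.
3. How fast does the best observability constant grow as $\varepsilon\to0$ or $T\downarrow T_{\rm comb}$? An upper bound by the present method would require quantitative forms of Theorem 4.1 and of the uniqueness step in Section 5.3.
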